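# Comparator-Constrained Distributed Estimation in Colored Gaussian Noise: Rectangular Grids Are Optimal up to a Universal Constant

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sensor that observes an $M$-dimensional vector in Gaussian noise, and reports on which side of $K$ hyperplanes it falls, has the Fisher information of an analog sensor with a larger noise covariance. We ask which of these equivalent covariances $K$ hyperplanes can produce. The hyperplanes are arbitrary, but are fixed before the sensor makes its measurement. We answer the question up to a numerical factor in $K$ that depends on neither the dimension nor the noise color. If $F$ is the Fisher information matrix of the bits in whitened coordinates, then $\operatorname{tr}(I-F)^{-1/2}-M\le140K$. Conversely, every target for which this quantity is at most $K/15$ is met or exceeded by a randomized rectangular grid. It follows that, for location estimation with noise covariance $C$ and $K\ge M$, the least asymptotic mean-square error exceeds that of the sample mean of $N$ sensors by a term of exact order $(\operatorname{tr}C^{1/3})^3/(K^2N)$. The order is also found for $K<M$. For $K\ge M$, a linear estimator attains it without knowing the noise pdf, provided that $C$ is known, the kurtoses along its eigenvectors are bounded, and the parameter's range along each eigenvector is comparable to the noise level there.**

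***Index Terms*—Binary observations, distributed parameter estimation, Fisher information, hyperplane arrangements.**

## I. Introduction

A comparator is among the cheapest devices with which a sensor can digitize its data. Applied to a linear combination of measurements, it tells whether the observation vector lies in a half-space. Ribeiro and Giannakis [1] showed that half-spaces yield a concave log-likelihood in linear models with log-concave noise. For colored Gaussian noise, they assigned one comparator to each eigenvector of the covariance matrix. The bits are then independent, and with ideal thresholds they cost a factor $\pi/2$ in equivalent noise power.

Independence makes that design easy to analyze, but gives no reason to think it is efficient. In the scalar problem, [1] also considers several dependent bits per observation. In the vector problem the freedom is much greater. Comparators can be moved from quiet directions to noisy ones, and an oblique hyperplane responds to all directions at once. Which equivalent noise covariances can be obtained from $K$ arbitrary half-spaces? In particular, can oblique hyperplanes gain a factor that grows with the dimension?

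Existing results do not settle this. One-bit estimation of a scalar is well understood [2], [3]. Fisher information bounds for arbitrary $K$-bit messages [4] ignore the half-space constraint, so they allow the quantization error to decay exponentially in $K$. Chataignon and Rini [5] formulated the corresponding source coding problem and designed hyperplane arrangements numerically. Shevchenko *et al.* [6] obtained sharp results for zero thresholds and linear decoders, with tied weights in the colored case. For unrestricted decoders, the standard converse counts the cells of the arrangement [7], [8]. Counting gives the right order in white noise. In colored noise it can miss a factor $\ln M$ in the number of comparators, and $\ln^2M$ in the error (Remark 1 and Section VI).

We close this gap up to a universal constant. After stating the problem (Section II), we record what rectangular grids achieve with known and unknown noise pdf (Section III). The main result is a matching converse for every arrangement of hyperplanes in Gaussian noise (Section IV). It determines the order of the quantization penalty for all covariances and all $K$ (Section V). An example compares this order with the one-bit-per-eigenvector design (Section VI), and Section VII concludes.

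## II. Problem Statement

Each of $N$ sensors observes an $M\times1$ vector
$$x(n)=f_n(\theta)+w(n),\qquad n=0,\dots,N-1, \tag{1}$$
where $f_n$ is known and has Jacobian $J_n$. The noise is independent across sensors. Unless stated otherwise, it is zero-mean Gaussian with known covariance $C(n)\succ0$. A sensor transmits at most $K$ binary observations
$$b_k=\mathbf 1\{c_k^Tx>\tau_k\},\qquad c_k\ne0. \tag{2}$$
Its half-spaces may be drawn using a seed known to the fusion center. They may not depend on that sensor's own observation or bits.

Dropping the index $n$, write $x=f(\theta)+C^{1/2}z$ with $z\sim\mathcal N(0,I)$. Then
$$b_k=\mathbf 1\{s_k(z)>0\},\qquad s_k(z):=u_k^Tz-\Delta_k, \tag{3}$$
where $u_k$ is a unit vector and $\Delta_k$ is the $\sigma$-distance of [1]. With $b:=(b_1,\dots,b_K)$, define
$$F:=\operatorname{cov}\big(\mathrm E[z\mid b]\big),\qquad D:=I-F=\mathrm E[\operatorname{cov}(z\mid b)]\succ0. \tag{4}$$
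The score of $b$ is $J^TC^{-1/2}\mathrm E[z\mid b]$. Hence the Fisher information matrix (FIM) of the network is
$$\mathcal I=\sum_nJ_n^T\,C^{-1/2}(n)F(n)C^{-1/2}(n)\,J_n. \tag{5}$$
When $F$ is invertible, the sensor has equivalent noise covariance $C^{1/2}F^{-1}C^{1/2}$.

A random seed replaces $F$ by its average. Let $\mathcal F_K$ be the convex hull of all matrices (4) produced by at most $K$ half-spaces. This set depends only on $K$ and $M$, and our aim is to describe it. The description uses the convex function
$$\Psi(F):=\operatorname{tr}(I-F)^{-1/2}-M,\qquad 0\preceq F\prec I. \tag{6}$$
If the eigenvalues of $F$ are written as $1-(1+\nu_i)^{-2}$ with $\nu_i\ge0$, then $\Psi(F)=\sum_i\nu_i$.

Throughout, $\sigma_1^2\ge\dots\ge\sigma_M^2$ are the eigenvalues of $C$, and $e_1,\dots,e_M$ are corresponding orthonormal eigenvectors. The standard normal pdf is $\phi$, and $\phi_0:=\phi(0)$.

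## III. Rectangular Grids

We call a design a *grid* if all its normals $u_k$ belong to one orthonormal basis. The constructions in this section use familiar tools: integration of threshold indicators [1], random thresholds [2], [9], and companding [10].

### A. Scalar Observations

Let $g$ be a continuous, positive, even pdf that is nonincreasing on $[0,\infty)$, and let $\Gamma$ be its distribution function. Fix a rate $\rho>0$ and draw $\omega$ uniformly from $[0,1)$. Place a threshold at every $\tau$ with $\rho\Gamma(\tau)\in\omega+\mathbb Z$, and set
$$\hat z:=\sum_\tau\frac{\mathbf 1\{z>\tau\}-\mathbf 1\{\tau<0\}}{\rho\,g(\tau)}. \tag{7}$$

**Lemma 1:** For every real $z$, we have $\mathrm E_\omega[\hat z]=z$ and $|\hat z-z|\le1/(\rho g(z))$.

*Proof:* Take $z\ge0$; the other case is symmetric. In the variable $y=\rho\Gamma(\tau)$, the summand in (7) is monotone on one interval and vanishes elsewhere. Its integral is $z$, and it is at most $1/(\rho g(z))$. Averaging over $\omega$ proves the first claim. Each superlevel set is an interval, and the number of points of $\omega+\mathbb Z$ in an interval differs from its length by at most one. Integrating over the levels proves the second claim. □

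To combine $M$ coordinates with rates $\sum_i\rho_i\le K$, lay intervals of lengths $\rho_i$ end to end in $[0,K]$. Give coordinate $i$ the points of a single lattice $\omega+\mathbb Z$ that fall inside its interval. Each coordinate sees a uniform offset, and the sensor never uses more than $K$ comparators.

### B. Gaussian Noise

**Proposition 1:** If $0\preceq F_*\prec I$ and $\Psi(F_*)\le K/15$, then a randomized grid with at most $K$ comparators has $F\succeq F_*$.

*Proof:* Use an eigenbasis of $F_*$, write its eigenvalues as $1-(1+\nu_i)^{-2}$, and set $\rho_i=15\nu_i$. The coordinates of $z$ are independent, so every grid in this basis has diagonal $F$.

If $\nu_i\ge5/8$, use (7) with $g$ the $\mathcal N(0,3)$ pdf. Since $\mathrm E[g(z_i)^{-2}]=6\sqrt3\pi$, Lemma 1 gives
$$1-F_{ii}\le\frac{6\sqrt3\pi}{225\,\nu_i^2}\le\frac1{(1+\nu_i)^2}.$$

If $\nu_i<5/8$, use one threshold at zero whenever the $i$th interval contains a lattice point. Then
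$$F_{ii}=\frac2\pi\min(1,15\nu_i)\ge\min\Big(1-\frac{64}{169},\,2\nu_i\Big)\ge1-\frac1{(1+\nu_i)^2}.\qquad\square$$

### C. Unknown Noise pdf

Consider the location model $x(n)=\theta+w(n)$. Given a nominal value $\theta_0$, apply (7) to $z_i(n):=e_i^T(x(n)-\theta_0)/\sigma_i$ with
$$g(\tau)=\frac1{2(1+|\tau|)^2},\qquad \rho_i=\frac{K\sigma_i^{2/3}}{\operatorname{tr}C^{1/3}},$$
using an independent seed at each sensor. The fusion center forms
$$\hat\theta=\theta_0+\frac1N\sum_n\sum_i\sigma_i\hat z_i(n)e_i. \tag{8}$$

**Proposition 2:** Let the noise have any zero-mean pdf with covariance $C$ and $\mathrm E[(e_i^Tw)^4]\le\kappa\sigma_i^4$ for all $i$. Then (8) is unbiased. If also $|e_i^T(\theta-\theta_0)|\le\sigma_i$ for all $i$, then
$$N\,\mathrm E\|\hat\theta-\theta\|^2\le\operatorname{tr}C+4(2+\kappa^{1/4})^4\,\frac{(\operatorname{tr}C^{1/3})^3}{K^2}. \tag{9}$$

*Proof:* By Lemma 1, the quantization error has zero mean given $x(n)$. So (8) is unbiased, and the left side of (9) equals $\operatorname{tr}C+\sum_i\sigma_i^2\mathrm E(\hat z_i-z_i)^2$. Lemma 1 and Minkowski's inequality give
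$$\mathrm E(\hat z_i-z_i)^2\le4\rho_i^{-2}\,\mathrm E(1+|z_i|)^4\le4\rho_i^{-2}(2+\kappa^{1/4})^4.$$
Substituting $\rho_i$ yields (9). □

## IV. Arbitrary Half-Spaces

In a grid, each comparator serves one direction, and the costs of the directions add. Our main result says that, up to a constant, they add for every arrangement.

**Proposition 3:** For all $M$ and $K$, every $F\in\mathcal F_K$ satisfies
$$\operatorname{tr}(I-F)^{-1/2}\le M+140K. \tag{10}$$

Since $\Psi$ is convex, it suffices to treat a deterministic design. We may also assume that the normals are linearly independent. To see this, append $K$ independent standard normal coordinates $\zeta_k$ to $z$, and replace $s_k$ by $(s_k+\epsilon\zeta_k)/\sqrt{1+\epsilon^2}$. As $\epsilon\to0$, the new bits agree with the old ones with probability tending to one. In the expression
$$F=\sum_\beta\frac{\mathrm E[z\mathbf 1\{b=\beta\}]\,\mathrm E[z\mathbf 1\{b=\beta\}]^T}{\Pr\{b=\beta\}},$$
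a term whose denominator tends to zero vanishes in the limit, by the Cauchy–Schwarz inequality. The new matrix therefore tends to $\operatorname{diag}(F,0)$, which has the same value of $\Psi$. We assume linear independence in the rest of the proof.

### A. Residual Covariance and Distances to the Hyperplanes

We first replace the cell probabilities, which have no closed form, by an explicit matrix. For $z$ off the hyperplanes, let
$$H(z):=I+\sum_k\frac{u_ku_k^T}{s_k^2(z)}. \tag{11}$$

**Lemma 2:** $D\succeq\frac14\,\mathrm E[H^{-1}(z)]$.

*Proof:* See Appendix A.

Jensen's inequality does not take us further, because $\mathrm E[s_k^{-2}]=\infty$. We therefore cap the weights at a distance $t>0$ and define
$$G_t(z):=t^2I+\sum_k\min\Big(1,\frac{t^2}{s_k^2(z)}\Big)u_ku_k^T. \tag{12}$$
Note that $G_t/t^2=H$ once $t\le\min_k|s_k|$. Moving the point can be compensated exactly by increasing $t$:
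$$\|z-z'\|\le d\quad\Longrightarrow\quad G_{t+d}(z')\succeq G_t(z). \tag{13}$$
Indeed, $|s_k(z')|\le|s_k(z)|+d$, and $\min\big(1,\frac{t+d}{|s|+d}\big)\ge\min\big(1,\frac t{|s|}\big)$.

Let $z^{(k)}:=z-s_k(z)u_k$ be the projection of $z$ onto the $k$th hyperplane. It is independent of $s_k(z)$. Define
$$\lambda_k(t,z):=u_k^TG_t^{-1}(z)u_k,\qquad\bar\lambda_k(t):=\mathrm E[\lambda_k(t,z^{(k)})],\qquad\Lambda(t):=\sum_k\bar\lambda_k(t). \tag{14}$$
The number $\lambda_k$ is a leverage score. It is small when the hyperplanes within a distance of about $t$ make the $k$th one redundant.

By (13), each $\bar\lambda_k$ is nonincreasing. Since $G_t(z^{(k)})\succeq u_ku_k^T$, it is at most one. Thus
$$\Lambda\text{ is nonincreasing and }0\le\Lambda\le K. \tag{15}$$

### B. The Cost of One Resolution Level

The next lemma charges an accurately resolved subspace to two budgets. One is the energy of the normals in that subspace. The other is the decrease of $\Lambda$ near the scale of the resolution. The function $\Lambda$ does not depend on the subspace, which will let us add these charges over all scales.

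**Lemma 3:** Let $0<a\le1/2$, and let $V$ be an $M\times r$ matrix with orthonormal columns such that $V^TDV\preceq(a^2/32)I$. Then
$$\frac ra\le1.6\Big[\sum_k\|V^Tu_k\|^2+T(a)\Big], \tag{16}$$
where
$$T(a):=\int_0^1\ln\frac1y\,\big[\Lambda(ay)-\Lambda(6a)\big]\,dy. \tag{17}$$

*Proof:* Put $H_t:=G_t/t^2$, $H_0:=H$, and
$$\ell(t):=\ln\det(V^TH_t^{-1}V).$$
We bound $\mathrm E[\ell(a)-\ell(0)]$ from below and from above. Both terms are integrable, since $-r\ln(1+\sum_ks_k^{-2})\le\ell(t)\le0$.

*1) The endpoints.* Concavity of $\ln\det$ and Lemma 2 give
$$\mathrm E[\ell(0)]\le\ln\det(4V^TDV)\le r\ln(a^2/8).$$
Next, $V^TH_a^{-1}V\succeq(V^TH_aV)^{-1}$, and $\ln\det A\le\operatorname{tr}A-r$ for positive definite $r\times r$ matrices $A$. Hence
$$\ell(a)\ge r\ln a^2+r-\operatorname{tr}(V^TG_aV).$$
The pdf of $s_k$ is at most $\phi_0$, and $\int\min(1,a^2/s^2)\,ds=4a$. Therefore
$$\mathrm E[\ell(a)-\ell(0)]\ge r(\ln8+1-a^2)-4\phi_0a\sum_k\|V^Tu_k\|^2. \tag{18}$$

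*2) The derivative.* Complete $V$ to an orthogonal matrix $[V\ W]$, and define
$$\mu_k(t,z):=u_k^TW(W^TG_tW)^{-1}W^Tu_k,\qquad\bar\mu_k(t):=\mathrm E[\mu_k(t,z^{(k)})],$$
with $\mu_k=0$ if $r=M$. The Schur complement formula gives $\ell(t)=\ln\det(W^TH_tW)-\ln\det H_t$. The matrix $H_t$ is continuous and piecewise smooth in $t$, with derivative $-2t^{-3}\sum_{|s_k|<t}u_ku_k^T$. It follows that
$$\ell(a)-\ell(0)=\int_0^a\frac2t\,\delta(t)\,dt,\qquad\delta(t):=\sum_{k:\,|s_k|<t}\big[\lambda_k(t,z)-\mu_k(t,z)\big]. \tag{19}$$

The matrix $P:=G_t^{-1}-W(W^TG_tW)^{-1}W^T$ is positive semidefinite, and $\operatorname{tr}(G_tP)=r$. Also $\sum_{|s_k|<t}u_ku_k^T\preceq G_t$. Consequently, for every $t$,
$$\lambda_k\ge\mu_k\qquad\text{and}\qquad\delta(t)\le r. \tag{20}$$

*3) Moving to the hyperplane.* Both $\lambda_k$ and $\mu_k$ decrease when the matrix $G_t$ increases. In particular, $\bar\mu_k$ is nonincreasing. Apply (13) in both directions between $z$ and $z^{(k)}$, and use the independence of $z^{(k)}$ and $s_k$. For $|s|<t$, this gives
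$$\begin{aligned}\bar\lambda_k(t+|s|)&\le\mathrm E[\lambda_k(t,z)\mid s_k=s]\le\bar\lambda_k(t-|s|),\\ \bar\mu_k(t+|s|)&\le\mathrm E[\mu_k(t,z)\mid s_k=s]\le\bar\mu_k(t-|s|).\end{aligned} \tag{21}$$

Let $\eta_k:=\max\{0,\bar\lambda_k(6a)-\bar\mu_k(2a)\}$. At $t=4a$ and $|s|<2a$, (20) and (21) show that the conditional mean of $\lambda_k-\mu_k$ is at least $\eta_k$. All terms of $\delta(4a)$ are nonnegative, so
$$\sum_k\Pr\{|s_k|<2a\}\,\eta_k\le\mathrm E[\delta(4a)]\le r. \tag{22}$$

For $|s|<t\le a$ we have $t+|s|\le2a$, and (21) gives
$$\mathrm E[\lambda_k-\mu_k\mid s_k=s]\le\bar\lambda_k(t-|s|)-\bar\mu_k(2a)\le\big[\bar\lambda_k(t-|s|)-\bar\lambda_k(6a)\big]+\eta_k. \tag{23}$$

*4) Integration.* We have $\Pr\{|s_k|<t\}=2\phi(\Delta_k)\int_0^t\cosh(\Delta_ks)e^{-s^2/2}ds$. Since $\cosh(\Delta_ks)$ is nondecreasing for $s\ge0$,
$$\Pr\{|s_k|<t\}\le\frac t{2a}\,e^{2a^2}\Pr\{|s_k|<2a\},\qquad t\le a. \tag{24}$$
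Integrate (23) against the pdf of $s_k$ over $|s|<t$, and sum over $k$. For the bracketed term, which is nonnegative, bound the pdf by $\phi_0$. For the terms $\eta_k$, use (24) and then (22). The result is
$$\mathrm E[\delta(t)]\le2\phi_0\int_0^t[\Lambda(y)-\Lambda(6a)]\,dy+\frac t{2a}\,e^{2a^2}r.$$
Inserting this in (19) and exchanging the integrals,
$$\mathrm E[\ell(a)-\ell(0)]\le4\phi_0a\,T(a)+e^{2a^2}r. \tag{25}$$

Finally, compare (18) with (25). For $a\le1/2$ we have $\ln8+1-a^2-e^{2a^2}>1$. Since $4\phi_0<1.6$, (16) follows. □

### C. Summing Over the Levels

*Proof of Proposition 3:* Let $d_i\in(0,1]$ be the eigenvalues of $D$. For $j\ge1$, put $a_j=2^{-j}$. Let the $r_j$ columns of $V_j$ be the orthonormal eigenvectors with
$$a_j^2/128<d_i\le a_j^2/32.$$
These groups partition the eigenvalues that do not exceed $1/128$.

The subspaces are mutually orthogonal, so $\sum_j\sum_k\|V_j^Tu_k\|^2\le K$.

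For the second budget, fix $y\in(0,1)$ and let $m=\lceil\log_2(6/y)\rceil$. By (15) and telescoping,
$$\sum_j[\Lambda(a_jy)-\Lambda(6a_j)]\le\sum_j[\Lambda(2^{-j}y)-\Lambda(2^{m-j}y)]\le mK.$$
Therefore
$$\sum_jT(a_j)\le K\int_0^1\ln\frac1y\Big(1+\log_2\frac6y\Big)dy=\Big(1+\log_26+\frac2{\ln2}\Big)K<6.5K.$$
Lemma 3 now gives $\sum_jr_j/a_j\le12K$, and so
$$\sum_{d_i\le1/128}d_i^{-1/2}\le12\sqrt{128}\,K<136K. \tag{26}$$

For the remaining eigenvalues, an entropy bound suffices. The Gaussian pdf maximizes differential entropy for a given covariance, so $-\frac12\log_2\det D$ is at most the mutual information between $z$ and $b$. The latter is at most $K$ bits. By concavity of the logarithm, $y-1\le3\log_2y$ on $[1,\sqrt{128}]$. Hence
$$\sum_{d_i>1/128}(d_i^{-1/2}-1)\le3\sum_i\log_2d_i^{-1/2}\le3K. \tag{27}$$
Adding (26) and (27) proves (10). □

Propositions 1 and 3, applied to each sensor in (5), give the following comparison.

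**Corollary 1:** Fix $\theta$ in the Gaussian model (1). For any network with $K$ half-spaces per sensor, there is a network of randomized grids, with at most $2100K$ comparators per sensor, whose FIM at $\theta$ is at least as large in the positive semidefinite order.

**Remark 1:** Cell counting does not imply (10). Order the eigenvalues as $d_1\le d_2\le\cdots$, and condition on the components of $z$ outside the first $r$ eigenvectors. Counting the cells in the remaining $r$ dimensions gives
$$\prod_{i\le r}d_i^{-1/2}\le\sum_{j\le r}\binom Kj,\qquad r=1,\dots,M.$$
For $K\ge2M$, the profile $d_i^{-1/2}=K/(2i)$ satisfies all these inequalities, although its sum is at least $(K/2)\ln M$. Counting allows the same hyperplanes to be spent again at every resolution, and Lemma 3 rules this out.

**Remark 2:** The comparators of a sensor must operate in parallel for (10) to hold. If each comparison could depend on the sensor's previous ones, binary search would make $\Psi(F)$ exponential in $K$.

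## V. Mean-Square Error

Return to the location model $x(n)=\theta+w(n)$, with common Gaussian noise covariance $C$. The smallest normalized Cramér–Rao bound on the mean-square error (MSE) is
$$R_K(C):=\inf_{F\in\mathcal F_K,\ F\succ0}\operatorname{tr}(CF^{-1}). \tag{28}$$
The sample mean of the unquantized data has normalized MSE $\operatorname{tr}C$, so the quantization penalty is $R_K(C)-\operatorname{tr}C$. A standard argument gives (28) an operational meaning that covers biased estimators and feedback.

**Lemma 4:** Let $\Theta\subset\mathbb R^M$ be bounded with nonempty interior. Allow each sensor's half-spaces to depend on the bits of earlier sensors. Then
$$\lim_{N\to\infty}N\inf\,\sup_{\theta\in\Theta}\mathrm E\|\hat\theta-\theta\|^2=R_K(C),$$
where the infimum is over all such designs and all estimators.

*Proof:* See Appendix B.

**Proposition 4:** Define
$$\mathcal E_K(C):=\min_{0\le m\le M}\Big[\frac1{K^2}\Big(\sum_{i\le m}\sigma_i^{2/3}\Big)^3+\frac1K\Big(\sum_{i>m}\sigma_i\Big)^2\Big]. \tag{29}$$

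a) For all $K\ge1$ and $C\succ0$,
$$\frac{\mathcal E_K(C)}{3\cdot140^2}\le R_K(C)-\operatorname{tr}C\le900\,\mathcal E_K(C). \tag{30}$$

b) If $K\ge M$, then
$$\frac1{141^2}\,\frac{(\operatorname{tr}C^{1/3})^3}{K^2}\le R_K(C)-\operatorname{tr}C\le225\,\frac{(\operatorname{tr}C^{1/3})^3}{K^2}. \tag{31}$$

*Proof:* Let $F\succ0$ have eigenvalues $1-(1+\nu_i)^{-2}$, with $\nu_1\ge\dots\ge\nu_M>0$. The trace of a product of positive semidefinite matrices is at least the sum of the products of their oppositely ordered eigenvalues. Thus
$$\operatorname{tr}(CF^{-1})-\operatorname{tr}C\ge\sum_i\frac{\sigma_i^2}{\nu_i(\nu_i+2)}. \tag{32}$$
Equality holds, whatever the order of the $\nu_i$, when $e_i$ is the eigenvector associated with $\nu_i$.

For the lower bounds, Proposition 3 gives $\sum_i\nu_i\le140K$. Let $m$ be the number of indices with $\nu_i\ge1$. The denominator in (32) is at most $3\nu_i^2$ for $i\le m$, and at most $3\nu_i$ otherwise. Over any set of indices, Hölder's inequality gives
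$$\sum\frac{\sigma_i^2}{\nu_i^2}\ge\frac{(\sum\sigma_i^{2/3})^3}{(\sum\nu_i)^2},\qquad\sum\frac{\sigma_i^2}{\nu_i}\ge\frac{(\sum\sigma_i)^2}{\sum\nu_i}. \tag{33}$$
This proves the lower bound in a). For b), use $\nu_i(\nu_i+2)\le(1+\nu_i)^2$ and $\sum_i(1+\nu_i)\le141K$, together with the first inequality in (33).

For the upper bounds, apply Proposition 1 with a target that has eigenvectors $e_i$. In a), take the minimizing $m$. Choose $\nu_i\propto\sigma_i^{2/3}$ for $i\le m$ and $\nu_i\propto\sigma_i$ for $i>m$, with each nonempty group summing to $K/30$. In b), choose $\nu_i\propto\sigma_i^{2/3}$ with sum $K/15$. Both bounds follow from $\nu_i(\nu_i+2)\ge\max(\nu_i^2,2\nu_i)$. □

**Remark 3:** For $\kappa\ge3$, the noise class of Proposition 2 contains the Gaussian pdf. Lemma 4 and (31) then show that, for $K\ge M$, the penalty in (9) is asymptotically minimax over that class up to a factor depending only on $\kappa$. On that parameter range, knowing the pdf, using feedback, and decoding nonlinearly can together improve the worst-case penalty only by such a factor.

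The same argument gives the optimal order of distortion for Gaussian sources in the model of [5].

**Corollary 2:** Any reconstruction $\hat x$ of $x\sim\mathcal N(0,C)$ from $K$ parallel half-space tests satisfies
$$\mathrm E\|x-\hat x\|^2\ge\frac{(\operatorname{tr}C^{1/3})^3}{(M+140K)^2}.$$
For $K\ge M$, a grid attains this bound up to a universal factor.

*Proof:* The distortion is at least $\operatorname{tr}(CD)\ge\sum_i\sigma_i^2(1+\nu_i)^{-2}$. Apply (33) and (10). For attainability, use the target chosen for (31). □

## VI. An Example

Let $\sigma_i^2=i^{-\alpha}$ with fixed $\alpha\ge0$, and let $K\ge M\ge2$. By (31), with constants depending only on $\alpha$,
$$R_K(C)-\operatorname{tr}C\asymp\frac1{K^2}\times\begin{cases}M^{3-\alpha},&\alpha<3,\\ \ln^3M,&\alpha=3,\\ 1,&\alpha>3.\end{cases} \tag{34}$$
At $\alpha=3$, the profile that cell counting allows in Remark 1 would give a penalty of order only $(\ln M)/K^2$, for $K\ge4M$.

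The design of [1] uses $K=M$ and, with ideal thresholds, has penalty $(\pi/2-1)\operatorname{tr}C$. By (31), this has the optimal order exactly when $(M^{-1}\operatorname{tr}C^{1/3})^3$ is comparable to $M^{-1}\operatorname{tr}C$. In this example, that means $\alpha<1$. For $\alpha=2$, its MSE is $\pi/2$ times that of the sample mean in every dimension. Reallocating the same $M$ comparators brings the ratio down to $1+\Theta(1/M)$.

## VII. Conclusion

For Gaussian noise, the number of parallel comparators needed to supply a whitened information matrix $F$ is determined, up to universal constants and rounding, by $\operatorname{tr}(I-F)^{-1/2}-M$. Oblique hyperplanes therefore save at most a constant factor over rectangular grids, in any dimension. The allocation among directions matters much more. For $K\ge M$, assigning comparators in proportion to the cube roots of the noise eigenvalues gives the optimal order of the MSE penalty, while one comparator per eigenvector can lose a factor of order $M^2$.

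The constants obtained here are large and were not optimized. The best constant in (10) remains open.

## Appendix

### A. Proof of Lemma 2

We use a Cramér–Rao argument along a vector field tangent to all the hyperplanes. Related variational uses of vector fields appear in [11]. The estimate (36) below is the computation behind the strong self-concordance of the logarithmic barrier [12].

Fix $v\ne0$ and let $\xi(z):=H^{-1}(z)v$. With $U:=[u_1\cdots u_K]$ and $S:=\operatorname{diag}(s_k(z))$, the matrix inversion lemma gives
$$\xi=v-U(S^2+U^TU)^{-1}U^Tv,\qquad U^T\xi=S^2(S^2+U^TU)^{-1}U^Tv.$$
Since $U^TU\succ0$, the field $\xi$ extends smoothly to $\mathbb R^M$. It is bounded, and its derivatives grow at most polynomially. Moreover, $u_k^T\xi=0$ on the $k$th hyperplane.

Put $q:=z^T\xi-\operatorname{div}\xi$, and let $p$ be the pdf of $z$. Then $qp=-\operatorname{div}(p\xi)$, and $\xi$ has no flux through the boundary of any cell. The divergence theorem gives $\mathrm E[q\mid b]=0$. Gaussian integration by parts, applied once and twice respectively, gives [13, Sec. 1.3]
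$$\mathrm E[q\,v^Tz]=\mathrm E[v^T\xi],\qquad\mathrm E[q^2]=\mathrm E\|\xi\|^2+\mathrm E\operatorname{tr}\big[(\nabla\xi)^2\big], \tag{34}$$
where $\nabla\xi$ is the Jacobian. We may subtract $\mathrm E[v^Tz\mid b]$ from $v^Tz$ in the first identity. The Cauchy–Schwarz inequality then yields
$$\big(\mathrm E[v^TH^{-1}v]\big)^2\le(v^TDv)\,\mathrm E[q^2]. \tag{35}$$

Off the hyperplanes, set $h_k:=u_k/s_k$ and $\gamma_k:=h_k^T\xi$. Differentiating $H\xi=v$ gives
$$\nabla\xi=2H^{-1}\sum_k\gamma_kh_kh_k^T.$$
Because $\sum_lh_lh_l^T\preceq H$, we have $\sum_l(h_k^TH^{-1}h_l)^2\le h_k^TH^{-1}h_k\le1$. Using $2\gamma_k\gamma_l\le\gamma_k^2+\gamma_l^2$,
$$\operatorname{tr}\big[(\nabla\xi)^2\big]=4\sum_{k,l}\gamma_k\gamma_l\,(h_k^TH^{-1}h_l)^2\le4\sum_k\gamma_k^2. \tag{36}$$
Finally, $\|\xi\|^2+\sum_k\gamma_k^2=\xi^TH\xi=v^TH^{-1}v$. Thus $\mathrm E[q^2]\le4\,\mathrm E[v^TH^{-1}v]$, and (35) proves the lemma. □

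### B. Proof of Lemma 4

*1) Converse.* Choose a smooth prior with compact support in the interior of $\Theta$ and finite Fisher information $\mathcal I_0$. The van Trees inequality [14] states that the Bayes error matrix of any estimator dominates $(\mathrm E[\mathcal I(\theta)]+\mathcal I_0)^{-1}$.

The conditional scores of successive sensors are martingale differences, so their information matrices add. Given $\theta$, the seed and the past, each sensor has a whitened information matrix in $\mathcal F_K$. By convexity, $\mathrm E[\mathcal I(\theta)]=NC^{-1/2}\bar F_NC^{-1/2}$ with $\bar F_N\in\mathcal F_K$. The normalized worst-case MSE is therefore at least
$$\operatorname{tr}\Big[C\big(\bar F_N+N^{-1}C^{1/2}\mathcal I_0C^{1/2}\big)^{-1}\Big].$$
Along any subsequence on which $\bar F_N$ converges, this tends to infinity if the limit is singular. Otherwise it tends to a number no smaller than $R_K(C)$.

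*2) Attainability.* Fix $F\in\mathcal F_K$ with $F\succ0$. It is realized by a finite mixture of designs. Center these at a point $\tilde\theta$, and let $Y$ be the score of one sensor at $\tilde\theta$, multiplied by its inverse FIM. Then $Y$ is bounded, and the smooth map $\psi(h):=\mathrm E_{\tilde\theta+h}[Y]$ has identity Jacobian at zero. At $h=0$, we have $\operatorname{tr}\operatorname{cov}(Y)=\operatorname{tr}(CF^{-1})$. None of these quantities depends on $\tilde\theta$.

For small $\epsilon$, the map $\psi$ is invertible on $\|h\|<2\epsilon$, and its inverse has Lipschitz constant $1+O(\epsilon)$. Suppose $\|\theta-\tilde\theta\|\le\epsilon$. By Hoeffding's inequality, the sample mean $\bar Y$ lies in the image of that ball except with exponentially small probability. Use the estimate $\tilde\theta+\psi^{-1}(\bar Y)$ when it is defined and $\tilde\theta$ otherwise, and project onto a closed ball containing $\Theta$. The normalized MSE is at most $(1+O(\epsilon))\operatorname{tr}(CF^{-1})+o(1)$, uniformly in such $\theta$.

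To obtain $\tilde\theta$, let the first $\lceil\sqrt N\rceil$ sensors report the signs of the coordinates in turn, and invert the Gaussian distribution function. Since $\Theta$ is bounded, the error exceeds $\epsilon$ with probability $O(e^{-c\sqrt N})$ for some $c>0$, uniformly on $\Theta$. This event contributes $o(1/N)$ to the MSE. Let $N\to\infty$, then $\epsilon\to0$, and take the infimum over $F$. □
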